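\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\thetatil}{\widetilde{\theta}}
\newcommand{\muhat}{\widehat{\mu}}
\DeclareMathOperator{\Co}{\mathbf{conv}}

\begin{document}
\title{A Short Regret Analysis for Constrained Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Afsharrad, Moradipari and Lall gave a regret bound for a constrained linear bandit algorithm that solves only convex programs. We give a short proof of this bound, with the same success probability, smaller constants, and several constraints at once. Beyond the usual confidence ellipsoids, the proof has two steps: a chain of inequalities at one point of a line segment, and Markov's inequality for a telescoping product of determinants. The original statement leaves two conditions implicit: the safe action is always available to the algorithm, and the regularizer is not too small. We show by example that the bound is false if either is dropped.
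\end{abstract}

\section{Introduction}

A learner in a safety-critical system must explore while respecting constraints that it does not yet know. In a constrained linear bandit, both the reward and the costs of an action are unknown linear functions, and the costs must stay below given thresholds in every round.

Safe versions of linear UCB and of linear Thompson sampling were developed in \cite{amani19} and \cite{moradipari21}. For constraints on the expected cost of a randomized policy, \cite{pacchiano21} introduced the Optimistic-Pessimistic Linear Bandit (OPLB) algorithm; see also \cite{pacchiano25}. Afsharrad, Moradipari and Lall \cite{aml} made OPLB tractable by using an $\ell_1$ confidence set for the reward, a device that goes back to \cite{dani08}. Their main guarantee is the regret bound \cite[Theorem 3]{aml}, which they obtain by rescaling a radius throughout the proof in \cite{pacchiano21}.

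That proof has several parts. It estimates the cost on the orthogonal complement of the safe action and compares the projected and unprojected inverse Gram norms. It proves optimism in two cases, through an explicit lower bound on a mixing weight. It then splits the remaining regret into three sums, which it bounds by the Azuma--Hoeffding inequality and the elliptical potential lemma.

In this work, two short lemmas replace all of these parts. Lemma~\ref{lem:round} bounds the regret of one round with no projection and no formula for the mixing weight. Lemma~\ref{lem:det} sums these bounds directly at the means of the policies, so the regret is never decomposed. The only bandit result we import is the self-normalized inequality of \cite{abbasi11}, on which the earlier proof also rests.

Both lemmas build on known ideas. Moving the optimum towards a safe action is the method of \cite{moradipari21,pacchiano21,amani21}. Bounding the length of such a move by the confidence width at its endpoint is used in \cite{hutchinson24}, for deterministic actions scaled towards the origin. Our observation is that this estimate holds for any safe action, even one that fails the pessimistic test, and this is what removes the projection. Lemma~\ref{lem:det} merges the determinant identity behind the elliptical potential lemma \cite{dani08,abbasi11} with the standard multiplicative Chernoff argument for conditional means (see, e.g., \cite[Appendix D]{pandit26}). In \cite{pacchiano21,efroni21}, concentration and the potential bound are separate steps.

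Section~\ref{sec:prelim} states the imported inequality and Section~\ref{sec:problem} describes the problem. Section~\ref{sec:policy} treats the optimal policy, and Section~\ref{sec:regret} proves the regret bound. Section~\ref{sec:examples} shows that the two conditions we make explicit cannot be dropped.

\section{Preliminaries}\label{sec:prelim}

\textbf{Norms.} We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$ for positive definite $A$. By Cauchy--Schwarz, the maximum of $v^\top z$ over $\|v\|_A\le b$ is $b\|z\|_{A^{-1}}$.

\begin{lemma}[Self-normalized bound, Theorem 1 of \cite{abbasi11}]\label{lem:sn}
Let $(\calF_t)$ be a filtration. Let $x_t\in\reals^d$ be $\calF_{t-1}$-measurable, and let $\eta_t\in\reals$ be $\calF_t$-measurable and conditionally $R$-sub-Gaussian, i.e., $\E[e^{\alpha\eta_t}\mid\calF_{t-1}]\le e^{\alpha^2R^2/2}$ for all $\alpha\in\reals$. Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and put $V_t=\gamma I+\sum_{j<t}x_jx_j^\top$ and $\xi_t=\sum_{j<t}\eta_jx_j$. With probability at least $1-\varepsilon$, for all $t$,
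\[
\|\xi_t\|_{V_t^{-1}}^2\le R^2\bigl(\log\det(V_t/\gamma)+2\log(1/\varepsilon)\bigr).
\]
\end{lemma}

\textbf{Determinants.} If all $\|x_j\|\le L$, the AM--GM inequality for the eigenvalues of $V_t$ gives
\begin{equation}\label{eq:amgm}
\log\det(V_t/\gamma)\le d\log\Bigl(1+\frac{(t-1)L^2}{\gamma d}\Bigr).
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\textbf{Initial setup.} The unknowns are $\theta_*\in\reals^d$ and a matrix $\Gamma_*\in\reals^{m\times d}$ with rows $\mu_{*i}^\top$. In round $t\in[T]$ the agent sees a compact set $\calD_t\subset\reals^d$ and chooses a policy $\pi_t$, which is a distribution on $\calD_t$. It draws $x_t\sim\pi_t$ and observes $r_t=\theta_*^\top x_t+\eta_t^r$ and $c_t=\Gamma_*x_t+\eta_t^c$. The bounded unions of closed convex sets used in \cite{aml} are a special case.

\textbf{Objective.} A policy with mean $z\in\Co(\calD_t)$ has reward $\theta_*^\top z$. It is \emph{feasible} if $\Gamma_*z\le\tau$, where $\tau\in\reals^m$ is known. Let $z_t$ be the mean of $\pi_t$, and let $z_t^*$ be the mean of a feasible policy of largest reward. The regret is
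\[
\calR_T=\sum_{t=1}^T\theta_*^\top(z_t^*-z_t).
\]

\textbf{Assumptions.} The following are taken from \cite{aml}.\footnote{We do not need the rank condition on $\Gamma_*$. We read the bound $\|\mu_{*i}\|\le S^2$ printed in \cite{aml} as $\|\mu_{*i}\|\le S$, which is the assumption in \cite{pacchiano21} and the one for which the radius $\beta_t$ is designed.}

\begin{assumption}
$1\le m<d$.
\end{assumption}
\begin{assumption}
Given the past and $x_t$, each of $\eta_t^r,\eta_{t,1}^c,\dots,\eta_{t,m}^c$ is $R$-sub-Gaussian.
\end{assumption}
\begin{assumption}
$\|\theta_*\|\le S$, $\|\mu_{*i}\|\le S$ for all $i$, and $\|x\|\le L$ for all $x\in\calD_t$.
\end{assumption}
\begin{assumption}
The mean reward and mean costs of every $x\in\calD_t$ lie in $[0,1]$.
\end{assumption}
\begin{assumption}
A known action $x_0$ belongs to every $\calD_t$ and satisfies $\Gamma_*x_0=0<\tau$.
\end{assumption}

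\section{Main Results}

\subsection{The optimal feasible policy}\label{sec:policy}

We first check that $z_t^*$ exists, and recover \cite[Theorem 1]{aml} along the way. The argument is the classical exchange step behind Carath\'eodory's theorem, and we claim no novelty for it.

\begin{theorem}
In every round, some optimal feasible policy has at most $m+1$ atoms.
\end{theorem}
\begin{proof}
Every policy has the same mean as a finitely supported one, say with atoms $v_1,\dots,v_k$ and positive weights $p_1,\dots,p_k$. If $k>m+1$, there is $a\ne0$ with $\sum_ja_j=0$ and $\sum_ja_j\Gamma_*v_j=0$. Choose its sign so that $\sum_ja_j\theta_*^\top v_j\ge0$, and move $p$ in the direction $a$ until a weight vanishes. This removes an atom, preserves the costs, and does not lower the reward. It therefore suffices to maximize over feasible policies with at most $m+1$ atoms. Their atoms and weights range over a nonempty compact set, so the maximum is attained.
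\end{proof}

\subsection{The regret of the modified OPLB algorithm}\label{sec:regret}

Fix $\lambda>0$ and $\delta\in(0,1/2]$; for larger $\delta$ the guarantee is vacuous. Put
\[
\kappa=\frac{L^2}{\lambda},\qquad
\rho=1+\frac{2}{\min_i\tau_i},\qquad
\beta_t=R\sqrt{d\log\frac{1+(t-1)\kappa}{\delta}}+\sqrt\lambda\,S,
\]
\[
\Sigma_t=\lambda I+\sum_{j<t}x_jx_j^\top,\qquad
\thetahat_t=\Sigma_t^{-1}\sum_{j<t}r_jx_j,\qquad
\muhat_{t,i}=\Sigma_t^{-1}\sum_{j<t}c_{j,i}x_j,
\]
where the sums start at $j=1$. The \emph{width} of $z$ is $w_t(z)=\|z\|_{\Sigma_t^{-1}}$. A point $z$ \emph{passes the test} if, for each $i$, we have $\mu^\top z\le\tau_i$ whenever $\|\mu-\muhat_{t,i}\|_{\Sigma_t}\le\beta_t$. Equivalently,\footnote{The closed forms in \cite{aml} print $\Sigma_t$ in place of $\Sigma_t^{-1}$. We follow the definition given there in terms of confidence sets.}
\begin{equation}\label{eq:test}
\muhat_{t,i}^\top z+\beta_tw_t(z)\le\tau_i\qquad\text{for all }i\in[m].
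\end{equation}
Call $z\in\Co(\calD_t)$ \emph{admissible} if it passes the test or equals $x_0$. The modified OPLB algorithm chooses a pair $(\thetatil_t,z_t)$ that maximizes $\theta^\top z$ over admissible $z$ and over $\theta$ in
\[
\calC_t=\bigl\{\theta:\|\Sigma_t^{1/2}(\theta-\thetahat_t)\|_1\le\rho\sqrt d\,\beta_t\bigr\}.
\]
It then plays any policy with mean $z_t$. All we use about $\calC_t$ is the following consequence of $\|v\|\le\|v\|_1\le\sqrt d\,\|v\|$:
\begin{equation}\label{eq:sandwich}
\bigl\{\theta:\|\theta-\thetahat_t\|_{\Sigma_t}\le\rho\beta_t\bigr\}
\subseteq\calC_t\subseteq
\bigl\{\theta:\|\theta-\thetahat_t\|_{\Sigma_t}\le\rho\sqrt d\,\beta_t\bigr\}.
\end{equation}

Two conditions are not written in \cite{aml} but are used by the proof it invokes. The first is that $x_0$ is always admissible. This is built into OPLB in \cite{pacchiano21}, and it is automatic when $x_0=0$. The second is $\lambda\ge L^2$, the usual hypothesis of the untruncated elliptical potential lemma. We treat smaller $\lambda$ at the end of this section.

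Let $\calE$ be the event that $\|\thetahat_t-\theta_*\|_{\Sigma_t}\le\beta_t$ and $\|\muhat_{t,i}-\mu_{*i}\|_{\Sigma_t}\le\beta_t$ for all $t$ and $i$. On $\calE$, the estimated reward and costs of any $z$ are within $\beta_tw_t(z)$ of the true ones. In particular, every $\pi_t$ is feasible.

\begin{lemma}[One round]\label{lem:round}
On $\calE$, we have $\theta_*^\top(z_t^*-z_t)\le(1+\rho\sqrt d)\,\beta_tw_t(z_t)$ for all $t$.
\end{lemma}
\begin{proof}
Let $s\in[0,1]$ be the least number for which $z=(1-s)z_t^*+sx_0$ is admissible. It exists because the admissible set is closed and contains $x_0$. If $s>0$, then $z$ is a limit of points that fail \eqref{eq:test}, so for some $i$,
\[
\tau_i\le\muhat_{t,i}^\top z+\beta_tw_t(z)\le\mu_{*i}^\top z+2\beta_tw_t(z)\le(1-s)\tau_i+2\beta_tw_t(z).
\]
Hence $s\le(\rho-1)\beta_tw_t(z)$, which also holds if $s=0$. Since rewards lie in $[0,1]$,
\[
\theta_*^\top z_t^*\le\theta_*^\top z+s
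\le\thetahat_t^\top z+\rho\beta_tw_t(z)
\le\thetatil_t^\top z_t
\le\theta_*^\top z_t+(1+\rho\sqrt d)\,\beta_tw_t(z_t).
\]
The third inequality uses the admissibility of $z$ and the first inclusion in \eqref{eq:sandwich}. The fourth uses the second inclusion.
\end{proof}

\begin{lemma}[All rounds]\label{lem:det}
If $\kappa\le1$ and $\varepsilon\in(0,1)$, then with probability at least $1-\varepsilon$,
\[
\sum_{t=1}^Tw_t(z_t)^2\le2\log\det(\Sigma_{T+1}/\lambda)+2\kappa\log(1/\varepsilon).
\]
\end{lemma}
\begin{proof}
Let $u_t=w_t(x_t)^2\in[0,\kappa]$, so that $\det\Sigma_{t+1}=(1+u_t)\det\Sigma_t$. By Bernoulli's inequality, and since $u_t/\kappa\le1$,
\begin{equation}\label{eq:bern}
\Bigl(\frac{\det\Sigma_t}{\det\Sigma_{t+1}}\Bigr)^{1/\kappa}\le\frac1{1+u_t/\kappa}\le1-\frac{u_t}{2\kappa}.
\end{equation}
Condition on everything that precedes the draw of $x_t$. By Jensen's inequality, $u_t$ has conditional mean at least $w_t(z_t)^2$. As $e^a(1-a)\le1$, the positive variable
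\[
Y_t=\exp\Bigl(\frac{w_t(z_t)^2}{2\kappa}\Bigr)\Bigl(\frac{\det\Sigma_t}{\det\Sigma_{t+1}}\Bigr)^{1/\kappa}
\]
has conditional mean at most $1$. Thus $\E[Y_1\cdots Y_T]\le1$, and by Markov's inequality $Y_1\cdots Y_T\le1/\varepsilon$ with probability at least $1-\varepsilon$. The determinants telescope, and taking logarithms gives the claim.
\end{proof}

It remains to bound the probability that $\calE$ fails. Lemma~\ref{lem:sn} with $\gamma=\lambda$ gives $\delta$ for each parameter, hence $2\delta$ when $m=1$. This leaves no room for Lemma~\ref{lem:det}, so we take $\gamma$ a little smaller. (The proof in \cite{pacchiano21} charges a single $\delta$ for both parameters.)

\begin{lemma}[Confidence]\label{lem:conf}
The event $\calE$ fails with probability at most $8\delta/5$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sn} to the reward noise with $\gamma=2\lambda/3$ and $\varepsilon=(4\delta/5)^{d/2}$. Write $y=1+(t-1)\kappa$. Since $\Sigma_t\preceq\lambda yI$, we have $V_t=\Sigma_t-\frac\lambda3I\preceq(1-\frac1{3y})\Sigma_t$. Together with \eqref{eq:amgm} and $d\ge2$, this gives
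\[
w_t(\xi_t)^2\le R^2d\Bigl(B-\frac B{3y}\Bigr),\qquad
B=\log\frac y\delta+\log\frac{3y+1}{4y}+\log\frac54 .
\]
Here $B\ge\log\frac52>\frac34$, while $\log a\le a-1$ gives $B\le\log\frac y\delta+\frac1{4y}$. Hence $w_t(\xi_t)^2\le R^2d\log(y/\delta)$, and
\[
\|\thetahat_t-\theta_*\|_{\Sigma_t}=w_t(\xi_t-\lambda\theta_*)\le w_t(\xi_t)+\sqrt\lambda\,S\le\beta_t.
\]
The same argument applies to each cost. The total failure probability is at most $(m+1)\varepsilon\le d(4\delta/5)^{d/2}$. The last expression equals $8\delta/5$ at $d=2$ and decreases with $d$, because $\frac32\sqrt{2/5}<1$.
\end{proof}

\begin{theorem}[Modified OPLB regret bound]\label{thm:main}
Suppose that the assumptions of Section~\ref{sec:problem} hold and $\lambda\ge L^2$. With probability greater than $1-2\delta$, every $\pi_t$ is feasible and
\begin{equation}\label{eq:ours}
\calR_T\le(1+\rho\sqrt d)\,\beta_T\sqrt{2T\Bigl(d\log\Bigl(1+\frac{T\kappa}{d}\Bigr)+4\kappa\log\frac1\delta\Bigr)}.
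\end{equation}
In particular, the bound of \cite[Theorem 3]{aml} holds:
\begin{equation}\label{eq:theirs}
\calR_T\le\frac{2L(\rho+1)\beta_T}{\sqrt\lambda}\sqrt{2Td\log(1/\delta)}
+(\rho+1)\beta_Td\sqrt{2T\log\Bigl(1+\frac{TL^2}{\lambda}\Bigr)}.
\end{equation}
\end{theorem}
\begin{proof}
On $\calE$, Lemma~\ref{lem:round}, the inequality $\beta_t\le\beta_T$ and Cauchy--Schwarz give
\[
\calR_T\le(1+\rho\sqrt d)\,\beta_T\Bigl(T\sum_{t=1}^Tw_t(z_t)^2\Bigr)^{1/2}.
\]
Lemma~\ref{lem:det} with $\varepsilon=\delta^4$, followed by \eqref{eq:amgm}, yields \eqref{eq:ours}. The failure probability is at most $8\delta/5+\delta^4<2\delta$. For \eqref{eq:theirs}, use $1+\rho\sqrt d\le(\rho+1)\sqrt d$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\textbf{Other confidence sets.} The proof allows any compact $\calC_t$ that satisfies \eqref{eq:sandwich}. It therefore covers switching between the $\ell_1$ and $\ell_2$ sets from round to round, as the upper bound maximization method of \cite{aml} does. If the $\ell_2$ set of radius $\rho\beta_t$ is always used, the factor $1+\rho\sqrt d$ becomes $1+\rho$, which gives \cite[Theorem 2]{aml}.

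\textbf{Small regularizers.} Only \eqref{eq:bern} used $\lambda\ge L^2$. If $\kappa>1$, replace it by $(1+u_t)^{-1}\le1-u_t/(1+\kappa)$ and take $Y_t=e^{w_t(z_t)^2/(1+\kappa)}\det\Sigma_t/\det\Sigma_{t+1}$. The bound of Lemma~\ref{lem:det} becomes $(1+\kappa)\bigl(\log\det(\Sigma_{T+1}/\lambda)+\log(1/\varepsilon)\bigr)$. So for $\lambda<L^2$, Theorem~\ref{thm:main} holds with its right-hand sides multiplied by $\sqrt{(1+\kappa)/2}$.

\section{Examples}\label{sec:examples}

We give two instances that satisfy the assumptions of Section~\ref{sec:problem} and violate \eqref{eq:theirs} with probability one. Each drops just one of the two conditions of Section~\ref{sec:regret}. In both, $m=1$, $\tau=1$, $\rho=3$, $R=0$, and $\delta$ is fixed. We write $e_i$ for the standard basis vectors.

\subsection{Excluding the safe action}

Suppose that the algorithm may use only points that pass the test. Take $d=2$ and $\lambda=L^2=S^2=2$, so that $\beta_t=2$. Let $x_0=(1,1)$, $\theta_*=(0,1)$ and $\mu_*=(1,-1)$. Set $\calD_t=\{x_0,s_te_1\}$, where
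\[
\sigma_1=2,\qquad s_t=\Bigl(1-\frac2{\sigma_t}+\frac2{\sqrt{\sigma_t}}\Bigr)^{-1}\in(0,1),\qquad\sigma_{t+1}=\sigma_t+s_t^2.
\]
If $s_je_1$ was played in every round $j<t$, then $\Sigma_t=\operatorname{diag}(\sigma_t,2)$ and $\muhat_t=(1-2/\sigma_t)e_1$. At $z=(a,b)\in\Co(\calD_t)$, the left side of \eqref{eq:test} is at least $a/s_t$, with equality if $b=0$. So $s_te_1$ is the only point that passes, and by induction it is played in every round. Its reward is $0$, while $x_0$ is feasible with reward $1$. Thus $\calR_T=T$, whereas the right side of \eqref{eq:theirs} is $O(\sqrt{T\log T})$.

\subsection{Allowing an arbitrary regularizer}

Take $n\ge3$, $d=(n+1)^n$, $\lambda=1/(nd)$, $L=S=1$, $x_0=0$ and $\theta_*=\mu_*=e_1$. Then $\beta_t=\sqrt\lambda$, and the algorithm maximizes the convex function
\[
U_t(z)=\max_{\theta\in\calC_t}\theta^\top z=\thetahat_t^\top z+\frac3{\sqrt n}\|\Sigma_t^{-1/2}z\|_\infty
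\]
over admissible $z$. First offer $\{0,e_1\}$; the algorithm plays $e_1$. Then, for each $i=2,\dots,d$ and each $j=0,\dots,n-1$ in turn, offer $\{0,e_1,v\}$ with $v=\sqrt{(n+1)^j/d}\;e_i$.

We claim that $v$ is played every time. If this has held so far, then $\thetahat_t=\muhat_t=e_1/(1+\lambda)$, and $\Sigma_t$ is diagonal with first entry $1+\lambda$ and $i$th entry $\lambda(n+1)^j$. Hence $w_t(v)=\sqrt n$, and $v$ passes the test because $\sqrt{\lambda n}\le1$. Moreover $U_t(v)=3$, while $U_t(0)=0$ and $U_t(e_1)<1+3/\sqrt n<3$. So the vertex $v$ is the unique maximizer, which proves the claim.

The action $e_1$ is feasible with reward $1$, so $\calR_T=T-1=n(d-1)$. Since $T\le nd$, the right side of \eqref{eq:theirs} is at most
\[
8d\sqrt{2n\log(1/\delta)}+4d\sqrt{2\log(1+n^2d^2)}=O\bigl(d\sqrt{n\log n}\bigr),
\]
which is less than $\calR_T$ for large $n$.

\end{document}
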